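# Exponential Lower Bounds for Translating Weight Constraints with Weight Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferraris and Lifschitz eliminate a weight constraint from a logic program by introducing "weight atoms," each of which abbreviates a bound on a part of the constraint, with the original weights. For large weights their translation can be exponential in the length $n$ of the constraint. We show that no translation whose new atoms are abbreviations of this kind has polynomial size, however the parts, the bounds and the rules are chosen. For some constraints every such translation has size $2^{\Omega(\sqrt n)}$. If its rules have at most $d$ body members, where $2\le d=o(n/\log n)$, then it has $2^{\Omega(n/d)}$ weight atoms, which is optimal up to the constant in the exponent. If the rules remain true for fractional truth values, as those of Ferraris and Lifschitz do, then the worst-case number of rules is $2^{n/2}$ up to a polynomial factor. The same estimate follows for the DNNF size of threshold functions. On the other hand, for integer weights within a polynomial ratio of each other, polynomially many weight atoms suffice, with quasi-polynomially many rules of logarithmic length.

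## 1 Introduction

Weight constraints (Simons et al. 2002) allow the rules of a logic program to refer to sums. For instance,
$$5\le\{a=2,\ b=3,\ c=4\}\tag{1}$$
holds when the weights of the true atoms add up to at least 5.

Ferraris and Lifschitz (2005) showed how to turn a program with weight constraints into a nonnested program with additional atoms. Their translation represents (1) by the *weight atom* $q_{5\le\{a,b,c\}}$, defined by the rules
$$
\begin{array}{l}
q_{5\le\{a,b,c\}}\leftarrow q_{5\le\{a,b\}},\\
q_{5\le\{a,b,c\}}\leftarrow c,\ q_{1\le\{a,b\}}.
\end{array}\tag{2}
$$
(We leave the weights out of the subscripts.) The weight atoms in the bodies are defined in the same way. By their Proposition 3, a constraint of length $n$ with integer weights of total $W$ produces $O(nW)$ weight atoms. For arbitrary weights they give the estimate $O(2^n)$. Neither bound is polynomial when weights are written in binary.

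Rules (2) use only a small part of what weight atoms can say. Their atoms refer to initial segments of one fixed list, and each rule adds one element to a segment. We could instead use atoms for arbitrary subsets, overlapping or not, and connect them by any rules that agree with their meaning. How much can be gained?

We give three answers.

First, the translation cannot be made polynomial. For certain constraints built from expander graphs, every program of this kind has size $2^{\Omega(\sqrt n)}$, even with negation as failure and with bodies of any length. With bodies of bounded length it needs $2^{\Omega(n)}$ weight atoms (Theorem 1).

Second, the exact exponent can be found for rules which, like (2), remain true when atoms take fractional values. For such rules the bound $O(nW)$ on the number of rules is optimal in the worst case, up to a factor polynomial in $n$, until it reaches $2^{n/2}$ (Theorem 2). Beyond that point, $O(2^{n/2})$ rules are always enough.

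Third, rules that rely on truth values being 0 or 1 can be much more efficient. If the weights are integers within a polynomial ratio of each other, then the number of weight atoms can be made polynomial in $n$ and $\log W$, with bodies of length $O(\log n)$ (Theorem 3).

The lower bounds concern weight atoms, not new atoms in general. Polynomial translations are known (Beimel and Weinreb 2006; Bailleux et al. 2009; Bomanson et al. 2014). They work with the digits of the weights, so that their new atoms do not abbreviate parts of the given constraint. Theorem 1 shows that some departure of this sort is necessary.

The closest earlier lower bounds are about decision diagrams and decomposable circuits (DNNFs). Hosaka et al. (1997) proved that every threshold function has an ordered binary decision diagram of size $O(2^{n/2})$. They showed that this is optimal if the order of the variables is prescribed, and that some threshold functions need size $2^{\Omega(\sqrt n)}$ in every order; see also (Abío et al. 2012). De Colnet (2020) obtained the bound $2^{\Omega(\sqrt n)}$ for DNNFs. These representations correspond to special cases of the programs studied here, and Theorem 2 raises both bounds to $2^{n/2}/n^{O(1)}$. The lower bounds of Chen et al. (2017) for monotone circuits of unweighted threshold gates are of a different type. They restrict the depth of a computation, whereas we restrict the meaning of its intermediate results.

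Section 2 makes the question precise, and Section 3 states the theorems. The application to circuits is in Section 4. The theorems are proved in Section 5.

## 2 Defining a Constraint by Weight Atoms

### 2.1 Syntax

Throughout the paper, $C$ is a constraint
$$T\le\{a_1=w_1,\dots,a_n=w_n\}$$
with $n\ge2$ distinct atoms and positive weights. We denote $\{a_1,\dots,a_n\}$ by $A$, the total weight of a set $X\subseteq A$ by $w(X)$, and $w(A)$ by $W$. Logarithms are binary.

A *weight atom* of $C$ is an atom $q_{t\le S}$ or $q_{t<S}$, where $S$ is any subset of $A$ and $t$ is any real number. We write $q_C$ for $q_{T\le A}$.

We consider finite sets of rules
$$q\leftarrow p_1,\dots,p_i,\ \mathit{not}\ p_{i+1},\dots,\mathit{not}\ p_j,\tag{3}$$
where $q$ is a weight atom of $C$ and each of $p_1,\dots,p_j$ is a weight atom of $C$ or an element of $A$. The number $j$ is the *length* of the body. The atoms $p_1,\dots,p_i$ occur in it *positively*.

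### 2.2 Semantics

The atom $q_{t\le S}$ is *true at* a set $X\subseteq A$ if $t\le w(X\cap S)$, and similarly for $q_{t<S}$. An atom $q_{t\le S}$ is *tight at* $X$ if $t=w(X\cap S)$. An element of $A$ is true at $X$ if it belongs to $X$.

Let $\Delta$ be a finite set of rules (3). By $X^*$ we denote $X$ together with the weight atoms of $\Delta$ that are true at $X$. The reduct $\Delta^{X^*}$ is formed as usual: we delete each rule containing $\mathit{not}\ p$ with $p\in X^*$, and delete the negated atoms from the other rules. We say that $\Delta$ is a *definition* of $C$ if, for every $X\subseteq A$,

- **(D1)** $X^*$ satisfies $\Delta$, and
- **(D2)** if $w(X)\ge T$ then $q_C$ belongs to the least model of $\Delta^{X^*}\cup X$.

Condition (D1) says that the rules agree with the meaning of the atoms. It implies that the least model in (D2) is a subset of $X^*$.

These requirements are weak. They hold whenever $X^*$ is an answer set for $\Delta\cup X$ for every $X$, that is, whenever the weight atoms behave as abbreviations in the presence of facts. In particular, the rules that Ferraris and Lifschitz introduce for $q_C$ form a definition of $C$. Their translation also has "negation atoms" $q_{\mathit{not}\,a}$, but allowing them would add nothing here. In a body, $q_{\mathit{not}\,a}$ can be replaced by $\mathit{not}\ a$, and $\mathit{not}\ q_{\mathit{not}\,a}$ by $a$.

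For an example of a different shape, let $C$ be $4\le\{a=2,b=2,c=2\}$. Take the rules $q_{2\le S}\leftarrow p$ for all two-element sets $S$ and all $p\in S$, and add
$$q_{3\le A}\leftarrow q_{2\le\{a,b\}},\ q_{2\le\{b,c\}},\ q_{2\le\{a,c\}},\tag{4}$$
$$q_{4\le A}\leftarrow q_{3\le A}.\tag{5}$$
The result is a definition of $C$.

### 2.3 Arithmetical Rules

Rule (4) is justified by adding three inequalities. Rule (5) depends on the fact that no subset of $A$ has weight 3. To separate these two kinds of rules, we extend truth values to vectors $x\in[0,1]^A$. The atom $q_{t\le S}$ is true at $x$ if $t\le\sum_{a\in S}w(a)x_a$, and similarly for $q_{t<S}$. An atom $a\in A$ is true at $x$ if $x_a=1$.

A rule is *arithmetical* if its head is true at every $x\in[0,1]^A$ at which its body is true. A definition is arithmetical if all its rules are. Rules (2) and (4) are arithmetical, and so are all rules for weight atoms in the translation of Ferraris and Lifschitz. Rule (5) is not.

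### 2.4 A Simple Upper Bound

The following construction is the standard against which we measure the lower bounds. It adapts the meet-in-the-middle method of Horowitz and Sahni (1974).

**Proposition 1.** *For $2\le d\le n$, every constraint $C$ has an arithmetical definition with bodies of length at most $d$ and with $O(d\,2^{n/d})$ weight atoms. For $d=2$ it has $O(2^{n/2})$ rules.*

*Proof.* Let $\lceil t\rceil_S$ be the least subset sum of $S$ that is at least $t$. A rule mentioning this number is omitted when there is no such sum.

Split $A$ into $d$ lists $A_1,\dots,A_d$ of length at most $\lceil n/d\rceil$. For each initial segment $S$ of a list, include the fact $q_{0\le S}$. If $S$ has last element $a$ and $S'=S\setminus\{a\}$, include also
$$q_{t\le S}\leftarrow q_{\lceil t\rceil_{S'}\le S'},\qquad q_{t\le S}\leftarrow a,\ q_{\lceil t-w(a)\rceil_{S'}\le S'}$$
for every positive subset sum $t$ of $S$. By induction on $|S|$, each of these atoms is derived from $X$ when it is true at $X$.

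Finally, for all subset sums $t_1,\dots,t_{d-1}$ of $A_1,\dots,A_{d-1}$, include
$$q_C\leftarrow q_{t_1\le A_1},\dots,q_{t_d\le A_d},\qquad t_d=\lceil T-t_1-\dots-t_{d-1}\rceil_{A_d}.$$
All these rules are arithmetical. To check (D2), take $t_i=w(X\cap A_i)$ for $i<d$. Each list contributes fewer than $2^{\lceil n/d\rceil+1}$ atoms, and the estimates follow. ∎

## 3 Bounds

### 3.1 Arbitrary Rules

There is a constant $\alpha>0$ such that, for every sufficiently large even $N$, some simple cubic graph on $N$ vertices has the following property: at least $\alpha|U|$ edges leave each set $U$ of at most $N/2$ vertices (Bollobás 1988). Let $G$ be any such graph, with $N$ divisible by 4. Number its vertices $0,\dots,N-1$. Let $E$ be its set of edges, and let $m=|E|=3N/2$ and $M=m+1$.

The constraint $C_G$ has

- an atom $a_e$ of weight $1+M(4^v+4^{v'})$ for each edge $e=\{v,v'\}$,
- three atoms $b_{v,1},b_{v,2},b_{v,3}$ of weight $M4^v$ for each vertex $v$, and
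- the bound $T=m/2+M(4^N-1)$.

Its length is $n=3m$, and its weights have $O(n)$ binary digits. Coding a graph in the digits of numbers is familiar from reductions to the subset sum problem. Expanders were used to obtain strongly exponential DNNF lower bounds by Bova et al. (2014).

**Theorem 1.** *There is a constant $c>0$ such that, if a definition of $C_G$ has $Q$ weight atoms, $R$ rules, and bodies of length at most $d$, then*
$$d\cdot\log(nQ)\ge cn\qquad\text{and}\qquad \log(nR)\cdot\log(nQ)\ge cn .$$

The first inequality gives $Q\ge 2^{cn/d}/n$, no matter how many rules are used. Together with Proposition 1, it shows that the least number of weight atoms for $C_G$ is $2^{\Theta(n/d)}$ when $2\le d=o(n/\log n)$.

The second inequality does not mention $d$. It shows that every definition of $C_G$ has $Q+R\ge2^{\Omega(\sqrt n)}$. If the number of weight atoms is polynomial, then the number of rules is $2^{\Omega(n/\log n)}$.

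### 3.2 Arithmetical Rules

**Theorem 2.** *There is a constant $c$ with the following property. For all integers $n\ge2$ and $1\le u\le2^{n/2}$, there is a constraint of length $n$ with integer weights between $u$ and $2u$ such that each of its arithmetical definitions has at least $u/n^c$ rules.*

The length of bodies is not restricted in this theorem. For these constraints the definition given by Ferraris and Lifschitz has $O(nW)=O(n^2u)$ rules, so that no arithmetical definition improves on it by more than a factor polynomial in $n$. For $u=\lfloor2^{n/2}\rfloor$ the theorem matches Proposition 1 up to such a factor.

The weights are chosen at random, as in the hard knapsack problems of Chvátal (1980). The constant $c$ that our proof gives is very large.

### 3.3 Weights of Similar Magnitude

The weights of $C_G$ differ greatly in magnitude. The next theorem shows that this is unavoidable.

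**Theorem 3.** *Assume that the weights of $C$ are positive integers and that the largest is at most $K$ times the smallest. Then $C$ has a definition without negation as failure that has*

- *$O(n^3K\log(nK)\log W)$ weight atoms,*
- *bodies of length $O(\log(nK))$, and*
- *$(nK)^{O(\log(nK))}\log W$ rules.*

This applies with $K=2$ to the constraints from Theorem 2. Thus a constraint can have a definition of size $n^{O(\log n)}$ while all its arithmetical definitions have at least $2^{n/2}/n^{O(1)}$ rules.

## 4 Decomposable Circuits for Threshold Functions

A *DNNF* (Darwiche 2001) is a circuit of conjunctions and disjunctions over literals and constants, in which different inputs of a conjunction have no variable in common. Its size is the number of its gates and wires. Ordered and free binary decision diagrams can be turned into DNNFs with a linear increase in size.

**Proposition 2.** *If the Boolean function expressed by a satisfiable constraint $C$ has a DNNF of size $s$, then $C$ has an arithmetical definition with $O(s)$ rules.*

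*Proof.* Remove the unsatisfiable gates and make all conjunctions binary. For a gate $g$, let $V_g$ be the set of atoms below it, let $t_g$ be the least weight of a set satisfying it, and let $q_g$ stand for $q_{t_g\le V_g}$. Include

- $q_g\leftarrow a$, if $g$ is an atom $a$;
- the fact $q_g$, if $g$ is a negated atom or the constant true (then $t_g=0$);
- $q_g\leftarrow q_h$ for each input $h$, if $g$ is a disjunction (then $V_h\subseteq V_g$ and $t_g\le t_h$);
- $q_g\leftarrow q_h,q_{h'}$, if $g$ is the conjunction of $h$ and $h'$ (then $V_g$ is the disjoint union of $V_h$ and $V_{h'}$, and $t_g=t_h+t_{h'}$);
- $q_C\leftarrow q_g$, if $g$ is the output (then $t_g\ge T$).

The remarks in parentheses show that the rules are arithmetical. By induction, $q_g$ is derived from every set that satisfies $g$. This gives (D2). ∎

Combining this fact with Theorem 2, we obtain:

**Corollary 1.** *For every $n\ge 2$, some threshold function of $n$ variables with positive integer weights requires DNNFs of size at least $2^{n/2}/n^{O(1)}$.*

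In view of the upper bound of Hosaka et al. (1997), the worst-case size for threshold functions is $2^{n/2}$ up to a polynomial factor for DNNFs, for free decision diagrams, and for ordered decision diagrams with the best order.

## 5 Proofs of Theorems

### 5.1 Two Lemmas

**Lemma 1.** *Let $\Delta$ be a definition of $C$, let $w(X)\ge T$, and let $H$ be a set of weight atoms containing $q_C$. Then $\Delta$ has a rule whose head belongs to $H$, whose body is true at $X$, and in whose body no element of $H$ occurs positively.*

*Proof.* Generate the least model of $\Delta^{X^*}\cup X$ one atom at a time. By (D2), an element of $H$ appears at some step. Take the rule that produces the first one. Its positive body atoms appeared earlier, so that they belong to $X^*\setminus H$. Its negated atoms are outside $X^*$, because the rule was not deleted in forming the reduct. ∎

The second lemma is a form of the satisfiability coding lemma of Paturi et al. (1999), and the proof is theirs. Two sets *agree on* $D$ if they have the same intersection with $D$.

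**Lemma 2.** *Let $\mathcal Z$ be a family of subsets of an $m$-element set. Assume that each $Z\in\mathcal Z$ has at least $j$ elements $e$ with the following property: for some set $D$ with $e\in D$ and $|D|\le\kappa$, no member of $\mathcal Z$ agrees with $Z\setminus\{e\}$ on $D$. Then $|\mathcal Z|\le2^{m-j/\kappa}$.*

*Proof.* Generate a set by deciding about the $m$ elements in a random order. If all members of $\mathcal Z$ consistent with the previous decisions agree on the next element, follow them and call the step forced. Otherwise toss a fair coin.

Given the order, a set $Z\in\mathcal Z$ is generated with probability $2^{f-m}$, where $f$ is the number of forced steps on the way to $Z$. An element $e$ as in the statement is forced if it comes last in its set $D$. Hence the expectation of $f$ is at least $j/\kappa$. By convexity, $Z$ is generated with probability at least $2^{j/\kappa-m}$. These probabilities add up to at most 1. ∎

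### 5.2 Proof of Theorem 1

We will look at sets of atoms on which $C_G$ says that at least half of the edges of $G$ are selected. On these sets, a weight atom either counts almost all edges or is nearly determined by a few of them. Consequently a single rule has to pass from small groups of edges to the whole count, and we will show that no rule can do this for many sets.

The weights are integers, so that we can read every weight atom as $q_{t\le S}$ with an integer $t$ without changing its truth values. For $Z\subseteq E$, let $\deg_Z(v)$ be the number of edges of $Z$ at $v$, and let
$$X_Z=\{a_e: e\in Z\}\cup\{b_{v,i}: i>\deg_Z(v)\}.$$
We write "at $Z$" for "at $X_Z$."

Six atoms are associated with a vertex $v$: the atoms $b_{v,i}$ and the atoms of the three edges at $v$. Exactly three of them belong to $X_Z$. For $S\subseteq A$, let $\delta_{S,v}(Z)$ be the number of them that belong to $X_Z\cap S$. Then
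$$w(X_Z\cap S)=|\{e\in Z:a_e\in S\}|+M\sum_v4^v\,\delta_{S,v}(Z).\tag{6}$$
The first term is less than $M$, and $0\le\delta_{S,v}(Z)\le3$. Thus (6) is the mixed radix representation of a number below $M4^N$. Its digit at $v$ depends only on the three edges at $v$. For $S=A$ we get
$$w(X_Z)=T+|Z|-m/2.\tag{7}$$

**Lemma 3.** *Let $k$ be a positive integer and $\kappa=3k+9k/\alpha$. The weight atoms of $C_G$ and the elements of $A$ can be divided into "local" and "global," and a set $E_p$ of at most $\kappa$ edges can be assigned to each of these atoms $p$, so that the following conditions hold.*

*(a) If $p$ is local, then all sets $Y\subseteq E$, except for at most $(7/8)^{k/4}2^m$ "ambiguous" sets, have this property: $p$ has the same truth value at $Y$ as at every set that agrees with $Y$ on $E_p$.*

*(b) If $p$ is global, then $p$ is a weight atom $q_{t\le S}$, and $w(X_Z\cap S)-|Z|$ depends only on $Z\cap E_p$.*

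*(c) The elements of $A$ are local and have no ambiguous sets. The atom $q_C$ is global.*

*Proof.* The truth value of an element of $A$ at $Z$ depends on at most three edges, and we take them as $E_p$.

Now let $p$ be $q_{t\le S}$. Call a vertex $v$ *active* if $\delta_{S,v}$ is not a constant function.

*Case 1: more than $k$ vertices are active.* We declare $p$ local. Let $V'$ consist of the $k$ active vertices with the highest numbers, and let $E_p$ be the set of edges touching $V'$. If $t<0$ or $t\ge M4^N$, then $p$ has the same truth value at all sets, and no set is ambiguous. Otherwise write $t$ in the same mixed radix as (6). Call $Y$ ambiguous if $\delta_{S,v}(Y)$ equals the digit of $t$ at $v$ for every $v\in V'$.

Assume that $Y$ is not ambiguous. Then the comparison of $w(X_Y\cap S)$ with $t$ is decided by the digits at the vertices $v\ge\min V'$. Each of these vertices is inactive or belongs to $V'$, so that these digits are determined by $Y\cap E_p$. This is the property required in (a).

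To count the ambiguous sets, choose at least $k/4$ pairwise nonadjacent vertices in $V'$. This is possible because $G$ is cubic. Their digits are nonconstant functions of disjoint triples of edges. For a uniformly random $Y$ they are independent, and each equals the corresponding digit of $t$ with probability at most $7/8$.

*Case 2: at most $k$ vertices are active.* If $e$ and $e'$ are edges at $v$ with $a_e\in S$ and $a_{e'}\notin S$, then $\delta_{S,v}(\{e\})=\delta_{S,v}(\{e'\})+1$, so that $v$ is active. Hence the inactive vertices fall into two classes. For a vertex in $U_1$, the atoms of all three edges belong to $S$; for a vertex in $U_0$, none of them does. No edge joins $U_0$ to $U_1$.

Let $U$ be the smaller of the two classes, with a tie broken arbitrarily. Then $|U|\le N/2$, and each edge leaving $U$ ends at an active vertex. Therefore $\alpha|U|\le3k$. Let $E_p$ be the set of edges touching $U$ or an active vertex. It has at most $3(k+|U|)\le\kappa$ elements.

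All digits $\delta_{S,v}(Z)$ are determined by $Z\cap E_p$. If $U=U_1$, then no edge outside $E_p$ has its atom in $S$, and the whole of (6) is determined by $Z\cap E_p$. We declare $p$ local, with no ambiguous sets. If $U=U_0$, then every edge outside $E_p$ has its atom in $S$, and (b) follows from (6). We declare $p$ global. The latter applies to $q_C$, because for $S=A$ all vertices belong to $U_1$. ∎

*Proof of Theorem 1.* Let $\Delta$ be the given definition. Let $k$ be the least positive integer such that
$$Q\,(7/8)^{k/4}\le\frac1{2m+2},$$
and apply Lemma 3. Note that $\kappa=O(\log(nQ))$.

Call $Z\subseteq E$ *good* if $|Z|=m/2$ and $Z$ is not ambiguous for any atom of $\Delta$. Since $\binom m{m/2}\ge2^m/(m+1)$, there are at least $2^m/(2m+2)$ good sets.

For a good $Z$, let $H$ be the set of global atoms that are tight at $Z$. By (7), $q_C\in H$. Assign $Z$ to a rule given by Lemma 1.

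Consider a rule $\rho$ with head $q$ such that the family $\mathcal Z$ of the sets assigned to it is nonempty. The atom $q$ is global. At every member of $\mathcal Z$,

1. $q$ is tight,
2. the body of $\rho$ is true, and
3. no global atom occurring positively in the body is tight.

*Claim. For every $Z\in\mathcal Z$ and every $e\in Z\setminus E_q$, the body of $\rho$ contains an atom $p$ such that $e\in E_p$ and no member of $\mathcal Z$ agrees with $Z\setminus\{e\}$ on $E_p$.*

Let $Z'=Z\setminus\{e\}$. By property 1 and Lemma 3(b), $q$ is false at $Z'$. By (D1), some member of the body is false at $Z'$. Let $p$ be its atom. Suppose that a set $Y\in\mathcal Z$ agrees with $Z'$ on $E_p$.

If $p$ is local, then it has the same truth value at $Y$ and at $Z'$, because $Y$ is good. This contradicts property 2.

If $p$ is a global atom $q_{t\le S}$, then $|Y|=|Z'|+1$ implies
$$w(X_Y\cap S)=w(X_{Z'}\cap S)+1.$$
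If the false member of the body is $\mathit{not}\ p$, then $p$ is true at $Z'$ and hence at $Y$, contrary to property 2. If it is $p$, then $w(X_Y\cap S)\le t$. So $p$ is false or tight at $Y$, contrary to property 2 or 3.

Thus there is no such $Y$. In particular, $Z$ does not agree with $Z'$ on $E_p$, so that $e\in E_p$. The claim is proved.

By the claim, $Z$ is covered by $E_q$ and the sets $E_p$ for the atoms $p$ in the body. Consequently
$$(d+1)\,\kappa\ge m/2.$$
Since $C_G$ is satisfied by some sets but not by all, $d\ge1$. The first inequality of the theorem follows.

The claim also allows us to apply Lemma 2 with $j=m/2-\kappa$. It gives $|\mathcal Z|\le2^{m+1-m/(2\kappa)}$. Every good set is assigned to one of the $R$ rules, so that
$$(4m+4)\,R\ge2^{m/(2\kappa)}.$$
Since $4m+4\le n^2$, we conclude that $2\log(nR)\ge m/(2\kappa)$. The second inequality follows. ∎

### 5.3 Proof of Theorem 2

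For $P\subseteq A$, let $\mu(P)$ be the largest number of subsets of $P$ that have the same weight. This function is monotone. For disjoint $P$ and $P'$,
$$\mu(P)\,\mu(P')\le\mu(P\cup P').\tag{8}$$

**Lemma 4.** *Let $\Delta$ be an arithmetical definition of $C$ with $R$ rules. The number of sets $X\subseteq A$ with $w(X)=T$ is at most*
$$R\cdot\max\ \mu(P_1)\,\mu(P_2)\,\mu(P_3),$$
*where the maximum is over the partitions of $A$ into three possibly empty parts of size at most $n/2$.*

*Proof.* For each $X$ of weight $T$, let $H$ be the set of atoms $q_{t\le S}$ with $|S|>n/2$ that are tight at $X$. Assign $X$ to a rule given by Lemma 1. Consider a rule with head $q_{t\le S}$ such that the family $\mathcal X$ of the sets assigned to it is nonempty.

Call a set $P\subseteq A$ *steady* if $|P|\le n/2$ and $w(X\cap P)$ is the same for all $X\in\mathcal X$. We will show that the steady sets cover $A$.

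The set $A\setminus S$ is steady, because $w(X\setminus S)=T-t$. Let $x\in[0,1]^A$ be the average of the characteristic vectors of the members of $\mathcal X$, and let $a\in S$. If $x_a$ is 0 or 1, then $\{a\}$ is steady.

Assume that $0<x_a<1$. The body of the rule describes a convex set, so that it is true at $x$. The inequality in the head holds at $x$ as an equality. Any decrease of $x_a$ makes the head false and therefore, since the rule is arithmetical, makes the body false. A decrease cannot falsify a negated atom, and a sufficiently small decrease cannot falsify an inequality that holds strictly. Hence some atom $q_{t'\le S'}$ with $a\in S'$ occurs positively in the body and holds at $x$ as an equality. It is true at all members of $\mathcal X$, so that it is tight at all of them. By the choice of the rule, $|S'|\le n/2$. Thus $S'$ is a steady set containing $a$.

Let $S_1,\dots,S_r$ be steady sets covering $A$, and let $P_i=S_i\setminus(S_1\cup\dots\cup S_{i-1})$. For $X\in\mathcal X$, the intersections of $X$ with $P_1,\dots,P_{i-1}$ determine $w(X\cap P_i)$. Consequently $|\mathcal X|\le\prod_i\mu(P_i)$.

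As long as there are four or more parts, merge the two smallest. Their union has at most $n/2$ elements, and by (8) the product does not decrease. ∎

We need weights for which $\mu(P)$ is small for all large $P$ at once. We will use the Littlewood–Offord inequality of Erdős (1945): if a real vector $\lambda$ has at least $s$ nonzero entries and $\xi$ is a uniformly random 0–1 vector, then $\lambda\cdot\xi$ takes any given value with probability at most $1/\sqrt s$. Its application to the span of random vectors follows Odlyzko (1988).

**Lemma 5.** *Let $s=2^{34}$. For every sufficiently large $n$ there is $\theta\in[1,2]^A$ with the following property. For every $P\subseteq A$ with $|P|\ge n/4$ and every interval of length $2^{-|P|-25}$, at most $(2n)^s$ subsets of $P$ have their $\theta$-sum in that interval.*

*Proof.* Choose $\theta$ uniformly at random. Fix $P$, and let $m=|P|$ and $\eta=2^{-m-25}$. We identify subsets of $P$ with points of $\{0,1\}^P$. A *cluster of dimension $r$* is an affinely independent sequence $x^0,\dots,x^r$ of such points with
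$$|\theta\cdot(x^j-x^0)|\le\eta\qquad(1\le j\le r).$$

A given affinely independent sequence is a cluster with probability at most $(2\eta)^r$. Indeed, the matrix of the differences $x^j-x^0$ has a nonzero $r\times r$ minor, and this minor is an integer. If we fix the coordinates of $\theta$ outside its columns, then the vector of the $r$ inner products has density at most 1.

For $r=\lceil m/4\rceil$, the expected number of clusters is therefore at most
$$2^{m(r+1)}\,2^{-(m+24)r}\le2^{-5m}.\tag{9}$$

Now let $r<m/4$. Call an affinely independent sequence $x^0,\dots,x^r$ *degenerate* if some $y\in\{0,1\}^P$ is an affine combination $\sum_j\lambda_jx^j$ with more than $s$ nonzero coefficients.

To count degenerate sequences, choose the $(r+1)\times m$ matrix with rows $x^j$ uniformly at random. If the rows are affinely independent, then some set $J$ of $r$ columns forms a nonsingular matrix together with a column of ones. These columns and the restriction of $y$ to $J$ determine $\lambda$. There are at most $3^m$ ways to choose $J$ and the restriction of $y$.

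Fix such a choice and the entries of the columns in $J$, and assume that they determine a vector $\lambda$ with more than $s$ nonzero entries. Each remaining column $\xi$ must satisfy $\lambda\cdot\xi\in\{0,1\}$. This has probability at most $2/\sqrt s=2^{-16}$. These columns are independent, and there are at least $m/2$ of them. So the fraction of degenerate sequences is at most $3^m2^{-8m}\le2^{-6m}$.

The expected number of degenerate clusters of dimension $r$ is then at most
$$2^{m(r+1)}\,2^{-6m}\,2^{-mr}=2^{-5m}.\tag{10}$$

The sum of (9) and (10) over all $P$ and $r$ is at most $(n+1)2^n2^{-5n/4}$, which is less than 1 for large $n$. Choose $\theta$ for which none of these clusters exists.

Consider a nonempty family of subsets of $P$ whose $\theta$-sums lie in an interval of length $\eta$. A maximal affinely independent sequence of its members is a cluster. So is each initial segment of that sequence, and hence its dimension is less than $m/4$. Therefore it is not degenerate, and every member of the family lies in the affine hull of at most $s$ of its points. There are at most $n^s$ such hulls. Each has dimension less than $s$, and so contains at most $2^s$ points of the cube. ∎

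*Proof of Theorem 2.* By increasing $c$, we may assume that $n$ is large. Take $\theta$ from Lemma 5 and let $w(a)=\lfloor u\,\theta_a\rfloor$. Let $T$ be a most frequent subset sum of $A$. At least $2^n/(2nu+1)$ sets have weight $T$.

The $\theta$-sums of sets of equal weight lie in an interval of length $n/u$. Cover it by intervals of the length used in Lemma 5. With $b=\log u$, we get
$$\mu(P)\le n^{O(1)}\,2^{\max(0,\,|P|-b)}\qquad\text{if }|P|\ge n/4.\tag{11}$$

Consider a partition as in Lemma 4, with $|P_1|\ge|P_2|\ge|P_3|$. Then $|P_2|\ge n/4$. We claim that
$$\mu(P_1)\,\mu(P_2)\,\mu(P_3)\le n^{O(1)}\,2^{n-2b}.\tag{12}$$

*Case 1: $b\le n/4$.* Apply (11) to $P_1$ and $P_2$, and use $\mu(P_3)\le2^{|P_3|}$.

*Case 2: $b>n/4$.* Then the estimate in (11) holds for smaller sets too, as we see by extending them to size $\lceil n/4\rceil$. Since $|P_i|\le n/2$ and $b\le n/2$,
$$\max(0,\,|P_i|-b)\le|P_i|\,(1-2b/n).$$
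The right-hand sides add up to $n-2b$.

By Lemma 4 and (12),
$$\frac{2^n}{2nu+1}\le R\cdot n^{O(1)}\,\frac{2^n}{u^2},$$
so that $R\ge u/n^{O(1)}$. ∎

### 5.4 Proof of Theorem 3

The definition will approach $w(X)$ from below, halving the error at each step. For one step it is enough to know $w(X)$ approximately modulo a power of 2. This way of handling large weights comes from the theory of threshold circuits (Goldmann et al. 1992). What we add is that the residue can be recovered from a few rough sums of the original weights.

Let $u$ be the smallest weight, and let
$$r=\lceil\log(16nK)\rceil,\qquad J=\lfloor\log W\rfloor+1 .$$

**Lemma 6.** *For every integer $j\ge0$ there are sets $S_{j,1},\dots,S_{j,r}\subseteq A$ with the following property. If $X,Y\subseteq A$ and*
$$|w(X\cap S_{j,l})-w(Y\cap S_{j,l})|\le u/16\qquad(1\le l\le r),$$
*then $(w(X)-w(Y))/2^{j+2}$ is within $1/8$ of an integer.*

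*Proof.* Let $f(a)$ be the fractional part of $w(a)/2^{j+2}$. The number $f(a)\,u/w(a)$ belongs to $[0,1)$. Let $S_{j,l}$ consist of the atoms $a$ for which the $l$-th binary digit of this number is 1. Then
$$\sum_{a\in X}f(a)=\sum_{l=1}^r2^{-l}\,\frac{w(X\cap S_{j,l})}{u}+\varepsilon_X,\qquad 0\le\varepsilon_X\le nK2^{-r}\le\frac1{16},$$
and similarly for $Y$. So the sums of $f$ over $X$ and over $Y$ differ by at most $1/8$. Their difference is congruent to $(w(X)-w(Y))/2^{j+2}$ modulo 1. ∎

*Proof of Theorem 3.* Let $\mathcal P_j$ consist of the sets $S_{j,l}$ and their complements in $A$. Let $\sigma=u/(16n)$, and let $w'(a)$ be $w(a)$ rounded down to a multiple of $\sigma$. Then $0\le w(X)-w'(X)\le u/16$ for every $X$.

The first group of rules computes rough sums. It contains the fact $q_{0\le\emptyset}$. For $0\le j\le J$ and each $P\in\mathcal P_j$, list the elements of $P$ in some order. For each initial segment $S$ with last element $a$, and for the multiples $t$ of $\sigma$ in $[0,W]$, include
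$$q_{t\le S}\leftarrow q_{t\le S\setminus\{a\}}$$
and, if $t\ge w'(a)$,
$$q_{t\le S}\leftarrow a,\ q_{t-w'(a)\le S\setminus\{a\}}.$$
These rules satisfy (D1), and they derive $q_{w'(X\cap P)\le P}$ from $X$. Since $W/\sigma\le16n^2K$, they use $O(n^3K)$ atoms for each $P$.

For $X\subseteq A$, let
$$t_j(X)=2^j\big(\lfloor w(X)/2^j\rfloor-1\big),$$
so that
$$w(X)-2^{j+1}<t_j(X)\le w(X)-2^j.$$
Let $B_j(X)$ be the body consisting of $q_{t_j(X)\le A}$ and the atoms $q_{w'(X\cap P)\le P}$ for $P\in\mathcal P_j$. Its length is at most $2r+1$. We claim that
$$\text{if }B_j(X)\text{ is true at }Y\text{ then }w(Y)\ge w(X)-2^{j-1}.\tag{13}$$

To prove this, we may assume that $w(Y)\le w(X)$. For each $P\in\mathcal P_j$, the body gives
$$w(Y\cap P)\ge w(X\cap P)-u/16.$$
Subtracting the same inequality for $A\setminus P$ from $w(Y)\le w(X)$, we get
$$w(Y\cap P)\le w(X\cap P)+u/16.$$
By Lemma 6, $(w(X)-w(Y))/2^{j+2}$ is within $1/8$ of an integer. It belongs to $[0,1/2)$, because $w(Y)\ge t_j(X)$. Hence it is at most $1/8$, which is (13).

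The second group of rules contains the fact $q_{-2^J\le A}$. Note that $t_J(X)=-2^J$ for every $X$. For each $X$ with $w(X)\ge T$, let $i$ be the largest number in $\{0,\dots,J\}$ such that $i=0$ or $w(X)-T\ge2^{i-1}$. Include the rules
$$
\begin{array}{l}
q_{t_{j-1}(X)\le A}\leftarrow B_j(X)\qquad(i<j\le J),\\
q_C\leftarrow B_i(X).
\end{array}
$$
They satisfy (D1) by (13). For the last rule with $i=0$, note that $w(Y)\ge w(X)-1/2$ implies $w(Y)\ge w(X)$, because the weights are integers. Applied in the order of decreasing $j$, these rules derive $q_C$ from $X$. So (D2) holds also.

It remains to count the distinct atoms and rules. If $j>i$ then
$$T\le w(X)<T+2^{j-1},$$
which leaves at most two values for $t_{j-1}(X)$. Thus the second group adds $O(J)$ atoms to the $O(n^3KrJ)$ atoms of the first.

For a given $j$, the head of a rule of the second group and its first body atom can be chosen in $O(1)$ ways. Each of the other body atoms can be chosen in at most $16n^2K+1$ ways. The number of rules is therefore $O\big(J\,(16n^2K+1)^{2r}\big)$, as required. ∎

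## 6 Conclusion

If the new atoms of a translation abbreviate parts of the given constraint with the original weights, then no choice of rules makes the translation polynomial. With bodies of length at most $d$, where $2\le d=o(n/\log n)$, the constraints $C_G$ need $2^{\Theta(n/d)}$ weight atoms, and no constraint needs more than $2^{O(n/d)}$. Among arithmetical definitions, the pseudo-polynomial bound of Ferraris and Lifschitz is optimal in the worst case up to a factor polynomial in $n$ until it reaches $2^{n/2}$. Their bound $2^n$ can be lowered to $2^{n/2}$ but, up to such a factor, no further.

Two gaps remain. For arbitrary rules with bodies of unrestricted length, we have placed the worst-case size only between $2^{\Omega(\sqrt n)}$ and $O(2^{n/2})$. For weights of similar magnitude, we do not know whether the number of rules in Theorem 3 can be made polynomial.
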